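\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Pd}{\mathcal{P}_d}
\newcommand{\PV}{P_{\leq d}}
\newcommand{\PVH}{\hat{P}_{\leq d}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{The optimal constant in the oracle inequality for the reconstruction error of PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For data with independent sub-Gaussian Karhunen--Lo\`eve coefficients and arbitrary eigenvalues, we show that rank-$d$ PCA based on $n$ observations attains, with high probability, the minimal reconstruction error up to the factor $1/(1-\sqrt{d/n})$ plus a term of lower order. This factor cannot be improved by any estimator.
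\end{abstract}

\section{Introduction and Notation}

Principal component analysis (PCA) replaces the best $d$-dimensional subspace for a distribution by the best one for a sample. This paper determines by what factor the replacement can increase the reconstruction error when nothing is assumed about the eigenvalues of the covariance operator.

Let $X$ be a centered random variable in a separable Hilbert space $\mathcal H$ with $\E\|X\|^2<\infty$, and let $X_1,\dots,X_n$ be independent copies of $X$. On the set $\Pd$ of orthogonal projections of rank $d<\dim\mathcal H$, define the reconstruction error $R(P)=\E\|X-PX\|^2$ and its empirical version $R_n(P)=n^{-1}\sum_{i\le n}\|X_i-PX_i\|^2$. PCA selects a minimizer $\PVH$ of $R_n$. We study the ratio of $R(\PVH)$ to $\min_{P\in\Pd}R(P)$.

Additive bounds for $R(\PVH)$ go back to Shawe-Taylor et al.\ \cite{SWCK} and Blanchard, Bousquet and Zwald \cite{BBZ}, and were sharpened by Rei\ss{} and Wahl \cite{RW}. Precise descriptions of the excess risk in the presence of a spectral gap have recently been given in \cite{EEM,DLH}. Our starting point is the multiplicative bound of Milbradt and Wahl \cite[Theorem 2]{MW}. Under Assumption \ref{AssSG} below, it provides constants $c_1,c_2,C_1>0$ depending only on $L$ such that, for $d'\le d$ and $1\le t\le c_2n$, with probability at least $1-e^{-t}$,
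\begin{equation}\label{EqMW}
R(\PVH)\le\Big(1+C_1\frac{d'+t}{n}\Big)\min_{P\in\mathcal P_{d'}}R(P),
\end{equation}
provided that the eigenvalues of the covariance operator satisfy
\begin{equation}\label{EqMWCond}
\lambda_{d'}\ge2\lambda_{d+1}\qquad\text{and}\qquad\max\Big(d',\lambda_{d'}^{-1}\sum_{k>d}\lambda_k\Big)\le c_1n.
\end{equation}
Without eigenvalue conditions, the best bound we are aware of comes from the projection-cost preserving sketches of Cohen et al.\ \cite{CEMMP}; see also \cite{MM}. In our notation, it gives the factor $1+C\sqrt{(d+t)/n}$, with $d'=d$, for $d+t\le cn$. In both results the constants are unspecified and $d/n$ has to be small. Sharp constants are known for sketched least squares and related low-rank algorithms \cite{EW}, but those algorithms require access to the underlying matrix beyond a single sample.

We show that the worst-case factor for PCA is $1/(1-\sqrt{d/n})$, up to terms of lower order as $d$ grows, for every ratio $d/n$ bounded away from one. The main step is an inequality for the Marchenko--Pastur limit that holds for every population spectrum. It is carried over to finite samples with an error proportional to the minimal reconstruction error, however small the latter is.

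We close this section with some notation. The covariance operator $\Sigma=\E X\otimes X$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and eigenvectors $u_j$, which we take to be an orthonormal basis of $\mathcal H$. Put $P_j=u_j\otimes u_j$, $\PV=\sum_{j\le d}P_j$ and $P_{>d}=I-\PV$. The same objects for $\hat\Sigma=n^{-1}\sum_iX_i\otimes X_i$ carry a hat, with ties broken by any measurable rule. Since $R(P)=\tr(\Sigma(I-P))$, the projection $\PV$ minimizes $R$. We set
\[
m=R(\PV)=\sum_{k>d}\lambda_k,\qquad\Ex(P)=R(P)-m,\qquad\gamma=\frac dn.
\]
The trace, Hilbert--Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

\section{Main result}

We work under the distributional assumption of \cite{MW}, which concerns the Karhunen--Lo\`eve coefficients $\eta_j=\lambda_j^{-1/2}\langle X,u_j\rangle$ and covers all Gaussian laws with $L=1$.

\begin{assumption}\label{AssSG}
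The $\eta_j$ are independent, and $(\E|\eta_j|^q)^{1/q}\le L\sqrt q$ for all $j$ and all $q\ge1$.
\end{assumption}

\begin{theorem}\label{Thm}
There is an absolute constant $a>0$ with the following property. Grant Assumption \ref{AssSG} and let $\delta\in(0,1)$. Then there are $c,C>0$ depending only on $L$ and $\delta$ such that, for all $1\le d\le(1-\delta)n$ and $1\le t\le cn$, with probability at least $1-e^{-t}$,
\begin{equation}\label{EqThm}
R(\PVH)\le\bigg(\frac{1}{1-\sqrt{d/n}}+C\sqrt{\frac{\min(d^{1-a}t,\,d+t)}{n}}\bigg)\min_{P\in\Pd}R(P).
\end{equation}
\end{theorem}

Neither condition in \eqref{EqMWCond} is needed, and the oracle has the same rank as $\PVH$. For $t=o(d^a)$ the remainder in \eqref{EqThm} is $o(\sqrt{d/n})$. The relative excess risk is then at most $(1+o(1))\sqrt d/(\sqrt n-\sqrt d)$, whether or not $d/n$ tends to zero. The next theorem shows that this is the minimax value, including the constant.

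\begin{theorem}\label{ThmLB}
Let $2\le d\le(1-\delta)n$ and $\mathcal H=\R^{d+1}$. For every estimator $\tilde P$ with values in $\Pd$ there is a centered Gaussian law of $X$ under which, with probability at least $1-Cd^{-1/8}$,
\[
R(\tilde P)\ge\bigg(\frac1{1-\sqrt{d/n}}-Cd^{-1/8}\sqrt{\frac dn}\bigg)\min_{P\in\Pd}R(P).
\]
Here $C$ depends only on $\delta$.
\end{theorem}

\section{Examples and discussion}

Together, the two theorems give the exact number of observations per component that a prescribed accuracy requires.

\begin{corollary}\label{CorSC}
Fix $\epsilon>0$ and let $d\to\infty$ with $n/d\to\tau\in(1,\infty)$. If $\tau>(1+1/\epsilon)^2$, then $R(\PVH)\le(1+\epsilon)\min_{P\in\Pd}R(P)$ with probability tending to one, uniformly over the laws satisfying Assumption \ref{AssSG}. If $\tau<(1+1/\epsilon)^2$, then every estimator violates this inequality with probability tending to one along some sequence of Gaussian laws.
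\end{corollary}

For instance, the threshold is $n=4d$ for the factor $2$ and $n=9d$ for the factor $3/2$.

If $\lambda_j\le j^{-\alpha}$ for some $\alpha>1$, Theorem \ref{Thm} gives, with probability tending to one as $d\to\infty$ with $d\le(1-\delta)n$,
\[
R(\PVH)\le\frac{1+o(1)}{1-\sqrt{d/n}}\cdot\frac{d^{1-\alpha}}{\alpha-1}.
\]
By comparison, for $\lambda_j=j^{-\alpha}$ condition \eqref{EqMWCond} forces $d'\le2^{-1/\alpha}(d+1)$. For large $d$ this costs a factor $2^{1-1/\alpha}$ in \eqref{EqMW}, regardless of the sample size.

If there is a gap $\lambda_d\ge2\lambda_{d+1}$ and $d/n$ is small, the rate $d/n$ in \eqref{EqMW} is faster than the one in \eqref{EqThm}. By Theorem \ref{ThmLB}, it cannot hold without a gap. The two bounds can be combined as follows.

\begin{corollary}\label{CorGap}
Grant Assumption \ref{AssSG} and let $d'\le d\le(1-\delta)n$. Then \eqref{EqMW} holds under the sole condition $\lambda_{d'}\ge2\lambda_{d+1}$, with constants depending only on $L$ and $\delta$.
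\end{corollary}

The least favorable covariance in Theorem \ref{ThmLB} has $d$ eigenvalues equal to $1$ and one eigenvalue close to $1-\sqrt{d/n}$. This is the threshold at which a small spike separates from the bulk \cite{BS}. If $d/n$ tends to a limit above $1/4$, this covariance has $\lambda_d\ge2\lambda_{d+1}$, so in that range our constant is optimal even under the gap condition.

Two limitations should be noted. The exponent $a$ given by the proof is small, and we do not claim that the remainder in \eqref{EqThm} is optimal. Also, for $t\ge d^a$ the theorem gives only the order $\sqrt{(d+t)/n}$ of the relative excess risk.

\section{Proof of Theorem \ref{Thm}}

From now on $d\le(1-\delta)n$, and $c,C,d_0$ denote positive constants that depend only on $L$ and $\delta$ and may change at each occurrence. We put
\[
\lambda_*=\lambda_{d+1}+m/n,\qquad M=d^a,
\]
where $a\in(0,1/8]$ is fixed in the proof of Lemma \ref{LemComp}. For $d\ge d_0$ we may assume that $M$ exceeds any given constant. Most of the work goes into the following version of Theorem \ref{Thm}, in which the leading eigenvalues are not too large.

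\begin{theorem}\label{ThmTech}
Grant Assumption \ref{AssSG}. If $d\ge d_0$, $\lambda_1\le M$ and $1/2\le\lambda_*\le1$, then, with probability at least $1-Ce^{-M}$,
\begin{equation}\label{EqTech}
\Ex(\PVH)\le\Big(\frac{\sqrt\gamma}{1-\sqrt\gamma}+\frac{C\sqrt\gamma}{M}\Big)m.
\end{equation}
\end{theorem}

In the basis $(u_j)$ we have $\hat\Sigma=A^*A$ with $A_{ij}=n^{-1/2}\langle X_i,u_j\rangle$. For $s\ge0$ let
\[
H_s=\hat\Sigma-s\Sigma,\qquad D(s)=\sup_{P\in\Pd}\tr(H_s(P-\PV)).
\]
Inserting $P=\PVH$ gives
\begin{equation}\label{EqSlope}
s\,\Ex(\PVH)\le D(s)-D(0),
\end{equation}
which turns a question about eigenvectors into one about eigenvalues.

We begin with rough bounds. For $s=0$ and small $\gamma$, inequality \eqref{EqRough2} is essentially the sketching bound of \cite{CEMMP,MM}.

\begin{lemma}\label{LemRough}
Under Assumption \ref{AssSG}, for $1\le t\le cn$, with probability at least $1-e^{-t}$,
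\begin{gather}
\hat\lambda_d\ge c\lambda_*,\qquad\hat\lambda_{d+1}+\|\hat P_{>d}\Sigma\hat P_{>d}\|_\infty\le C\lambda_*,\qquad\sum_{k>d}\hat\lambda_k\le Cm,\label{EqRough1}\\
\Ex(\PVH)+\sup_{0\le s\le c}D(s)\le Cm\sqrt{(d+t)/n}.\label{EqRough2}
\end{gather}
\end{lemma}

\begin{proof}
We use three standard estimates. First, for $n\ge C$, an $n\times\lfloor(1-\delta)n\rfloor$ matrix with independent standardized $L$-sub-Gaussian entries has smallest singular value at least $c\sqrt n$ with probability at least $1-e^{-cn}$ \cite[Theorem 1.2]{LR}. Thus $\|Ax\|^2\ge c\langle x,\Sigma x\rangle$ on the range of $\PV$. Second, Bernstein's inequality and a net of the unit sphere of $\R^n$ give, with probability at least $1-e^{-n}$,
\[
\|AP_{>d}A^*-(m/n)I\|_\infty\le C\big(\lambda_{d+1}+\sqrt{\lambda_{d+1}m/n}\big),\qquad R_n(\PV)\le Cm.
\]
Third, if a sub-Gaussian vector has a covariance of norm at most $1$ and trace at most $2d$, then its sample covariance deviates by at most $C\sqrt{(d+t)/n}$ in operator norm, with probability at least $1-e^{-t}/3$ \cite[Theorem 9]{KL}. This applies to $W^{-1}X$, where $W=(\Sigma+(m/d)I)^{1/2}$.

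The first two estimates yield $\hat\lambda_d\ge\max(c\lambda_d,\,m/(2n)-C\lambda_{d+1})$ and $\hat\lambda_{d+1}\le\|AP_{>d}\|_\infty^2\le C\lambda_*$. Writing $A\PV=A-AP_{>d}$, we also get the operator inequality
\[
\Sigma\le C\big(\hat\Sigma+P_{>d}(\hat\Sigma+\Sigma)P_{>d}\big).
\]
This proves \eqref{EqRough1} and shows that $R(P)\le C(R_n(P)+m)$ for all $P\in\Pd$.

Now let $s\le c$, and let $P\in\Pd$ satisfy $\tr(H_s(P-\PV))\ge0$. Then $R_n(P)\le Cm+sR(P)$, and hence $R(P)\le Cm$. Let $\Pi$ project onto the sum of the ranges of $P$ and $\PV$. Both $\Pi-P$ and $\Pi-\PV$ are projections of rank at most $d$, so
\[
\|W(P-\PV)W\|_1\le\tr(W^2(\Pi-P))+\tr(W^2(\Pi-\PV))\le R(P)+3m.
\]
By the third estimate,
\[
\tr(H_s(P-\PV))+(1-s)\Ex(P)=\tr((\hat\Sigma-\Sigma)(P-\PV))\le Cm\sqrt{(d+t)/n},
\]
which gives \eqref{EqRough2}.
\end{proof}

Next we damp the large eigenvalues. For $r\ge0$ let $B_r=(I+r\Sigma)^{-1/2}$. The variable $B_rX$ has the same Karhunen--Lo\`eve coefficients as $X$, and its covariance $\Sigma_r$ has the eigenvalues $\lambda_j(r)=\lambda_j/(1+r\lambda_j)$. For the data $B_rX_1,\dots,B_rX_n$, let $\hat\lambda_j(r)$ be the empirical eigenvalues, $I-Q_r$ the PCA projection and $\Ex_r$ its excess risk. Put $\kappa_r=\|Q_r\Sigma_rQ_r\|_\infty$. The following lemma is deterministic.

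\begin{lemma}\label{LemDamp}
Let $\hat\lambda_d>0$ and $r>0$. Then
\begin{equation}\label{EqDamp1}
\frac{\Ex_0}{1+r\kappa_0}\le\frac{\Ex_r}{1-r\kappa_r}.
\end{equation}
If moreover $\dim\mathcal H<\infty$ and $0<s(1+r\lambda_1)\le r(\hat\lambda_d-s\lambda_1)$, then
\begin{equation}\label{EqDamp2}
\frac{D(s)-D(0)}{s}\le\frac{1+r\lambda_1}{r}\int_0^r\Ex_x\,dx.
\end{equation}
\end{lemma}

\begin{proof}
Write $\det_P$ for the determinant of the compression to the range of $P$, and set $P=I-Q_0$ and $P'=I-Q_r$. Since $B_r\hat\Sigma B_r\ge B_rP\hat\Sigma PB_r$, we have $\prod_{j\le d}\hat\lambda_j(r)\ge\det_P(B_r^2)\prod_{j\le d}\hat\lambda_j$. In the same way, $\prod_{j\le d}\hat\lambda_j\ge\det_{P'}(B_r^{-2})\prod_{j\le d}\hat\lambda_j(r)$. Hence $\det_P(B_r^2)\det_{P'}(B_r^{-2})\le1$. As $B_r^2=I-r\Sigma_r$, Jacobi's identity for complementary minors (of Fredholm determinants) turns this into
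\[
\det(I+rQ_0\Sigma Q_0)\det(I-rQ_r\Sigma_rQ_r)\le1.
\]
The eigenvalues $y_k$ of $Q_0\Sigma Q_0$ and $y_k'$ of $Q_r\Sigma_rQ_r$ satisfy $y_k\ge\lambda_{d+k}$ and $y_k'\ge\lambda_{d+k}(r)$ by interlacing. Using $(1+r\lambda_j)(1-r\lambda_j(r))=1$, we obtain
\[
\frac{r\Ex_0}{1+r\kappa_0}\le\sum_k\log\frac{1+ry_k}{1+r\lambda_{d+k}}\le\sum_k\log\frac{1-r\lambda_{d+k}(r)}{1-ry_k'}\le\frac{r\Ex_r}{1-r\kappa_r}.
\]

For \eqref{EqDamp2}, put $U(r)=\sum_{j\le d}\log(\hat\lambda_j(r)(1+r\lambda_j))$. The $\hat\lambda_j(r)$ are eigenvalues of $AB_r^2A^*$, whose derivative in $r$ is $-AB_r\Sigma_rB_rA^*$. Therefore $U$ is locally Lipschitz, and for almost every $r$,
\[
U'(r)=-\tr(\Sigma_r(I-Q_r))+\sum_{j\le d}\lambda_j(r)=\Ex_r.
\]
Now let $P$ attain $D(s)$, and put $e=R_n(P)-R_n(\PVH)\ge0$, so that $D(s)-D(0)=s\Ex(P)-e$. Compressing $B_r\hat\Sigma B_r$ to the range of $B_r^{-1}P$ gives $\prod_{j\le d}\hat\lambda_j(r)\ge\det_P(\hat\Sigma)/\det_P(I+r\Sigma)$. On the range of $P$ we have $\hat\Sigma\ge H_s\ge\hat\lambda_d-s\lambda_1$ as quadratic forms. Interlacing for the compressions of $\Sigma$ and $\hat\Sigma$ thus yields
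\[
U(r)-U(0)\ge\frac{r\Ex(P)}{1+r\lambda_1}-\frac{e}{\hat\lambda_d-s\lambda_1}\ge\frac{r}{1+r\lambda_1}\Big(\Ex(P)-\frac es\Big).\qedhere
\]
\end{proof}

We can now deduce Theorem \ref{Thm} from Theorem \ref{ThmTech}. The remainder involving $d+t$ is covered by \eqref{EqRough2}. So is the one involving $d^{1-a}t$ if $d<d_0$ or $t>M/2$, because then $d+t\le Cd^{1-a}t$. In the remaining case, rescale so that $\lambda_*=1$ and take $r=1/M$. Then $B_rX$ satisfies the hypotheses of Theorem \ref{ThmTech}, and its minimal reconstruction error is at most $m$. By \eqref{EqRough1}, we have $\hat\lambda_d>0$ and $\kappa_0,\kappa_r\le C$ with probability at least $1-2e^{-M}$. Hence \eqref{EqDamp1} gives \eqref{EqTech} for $X$ itself, with probability at least $1-Ce^{-M}\ge1-e^{-t}$, and \eqref{EqThm} follows.

The proof of Theorem \ref{ThmTech} requires three more lemmas. The first concerns the positive functions
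\[
g(\alpha)=-\frac{d}{d\alpha}(\alpha\cot\alpha)=\frac{\alpha-\sin\alpha\cos\alpha}{\sin^2\alpha},\qquad T_\alpha=\tan\frac\alpha2,\qquad0<\alpha<\pi.
\]

\begin{lemma}\label{LemTrig}
We have $g'\ge2/3$. For $\alpha,\theta\in(0,\pi)$, with the left-hand sides extended continuously to $\alpha=\theta$,
\begin{align}
(T_\alpha-T_\theta)\cot(\alpha-\theta)&\le\tfrac12(1+T_\alpha T_\theta),\label{EqT1}\\
(g(\alpha)-g(\theta))\cot(\alpha-\theta)&\le\tfrac23+\tfrac12\big(g(\alpha)T_\theta+g(\theta)T_\alpha\big).\label{EqT2}
\end{align}
If $\alpha+\theta\le\pi$, then also
\begin{equation}\label{EqT3}
g(\alpha)+g(\theta)\ge\tfrac\pi4(T_\alpha+T_\theta)^2.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\alpha>\theta$. Inequality \eqref{EqT1} follows from $2\cot x=1/T_x-T_x$ and $T_{\alpha-\theta}=(T_\alpha-T_\theta)/(1+T_\alpha T_\theta)$. Inserting $\alpha=2\int_0^1T_\alpha(1+x^2T_\alpha^2)^{-1}dx$ into the definition of $g$ shows that
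\[
e(\alpha):=\frac{g(\alpha)}{T_\alpha}-\frac43=\frac12\int_0^1\frac{(1-x^2)^2T_\alpha^2}{1+x^2T_\alpha^2}\,dx.
\]
So $e$ is positive and increasing, which gives $g'\ge2/3$. By the addition formulas,
\begin{align*}
&(g(\alpha)-g(\theta))\cot(\alpha-\theta)+g(\alpha)\cot\theta+g(\theta)\cot\alpha\\
&\qquad=2+\frac{g(\alpha-\theta)\sin(\alpha-\theta)}{\sin\alpha\sin\theta}=2+\frac{g(\alpha-\theta)}{T_{\alpha-\theta}}\,\frac{(T_\alpha-T_\theta)^2}{2T_\alpha T_\theta}.
\end{align*}
The right-hand side of \eqref{EqT2} therefore exceeds the left-hand side by
\[
\frac{e(\alpha)T_\alpha^2+e(\theta)T_\theta^2-e(\alpha-\theta)(T_\alpha-T_\theta)^2}{2T_\alpha T_\theta}\ge0.
\]

If $T_\alpha T_\theta=1$, that is, $\alpha+\theta=\pi$, both sides of \eqref{EqT3} equal $\pi/\sin^2\alpha$. Moreover, $g(\alpha)/T_\alpha^2=(\alpha-\sin\alpha\cos\alpha)/(1-\cos\alpha)^2$ is decreasing, because numerator and denominator vanish at $0$ and the ratio of their derivatives is $1/T_\alpha$. Hence \eqref{EqT3} persists when $T_\alpha$ and $T_\theta$ are multiplied by a common factor smaller than one.
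\end{proof}

Suppose that $p=\dim\mathcal H<\infty$. The \emph{$N$-fold model} has covariance $I_N\otimes\Sigma$, sample size $Nn$, rank $Nd$, oracle projection $I_N\otimes\PV$ and independent Rademacher coefficients. Its minimal reconstruction error is $Nm$, while $\gamma$ and $\lambda_*$ are unchanged. We mark its quantities by a superscript $[N]$. The next lemma is the source of the sharp constant.

\begin{lemma}\label{LemLimit}
For every $\Sigma$ on a finite-dimensional space, the excess risk of PCA in the $N$-fold model satisfies, almost surely,
\[
\limsup_{N\to\infty}\frac{\Ex^{[N]}}{N}\le\frac{\sqrt\gamma}{1-\sqrt\gamma}\,m.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: The limit.} Let $\ell_1,\dots,\ell_J$ be the distinct eigenvalues of $\Sigma$, with multiplicities $n\mu_j$, and put $k(w)=\sum_j\mu_j\ell_j/(\ell_j-w)$. We use the following known facts about the $N$-fold model as $N\to\infty$.
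\begin{itemize}
\item The spectral distribution of $AA^*$ converges almost surely to a compactly supported law $F$ with Stieltjes transform $-1/w(z)$. Here $w(\cdot)$ maps the upper half-plane into itself and solves $z=w(1-k(w))$ \cite{Si}.
\item The function $w(\cdot)$ extends continuously to $\R\setminus\{0\}$. On $(0,\infty)$, the law $F$ has a continuous density and mass $\min(1,p/n)>\gamma$ \cite{SC}.
\item The measure with mass $\langle\hat u_j,(I_N\otimes\Sigma)\hat u_j\rangle/(Nn)$ at each $\hat\lambda_j$ converges almost surely to the measure $\nu$ with Stieltjes transform $w(z)/z-1$ \cite[Theorem 1.2]{LP}.
\end{itemize}
Choose $\zeta>0$ at which $F$ has positive density and $\gamma':=F((\zeta,\infty))<\gamma$, and write $w=w(\zeta)$. The value $\gamma'$ can be taken arbitrarily close to $\gamma$, and $w$ stays bounded. Eventually $\hat\lambda_{Nd+1}\le\zeta$, so $\limsup_N(m+\Ex^{[N]}/N)\le n\nu([0,\zeta])$. It suffices to prove
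\begin{equation}\label{EqGoal}
\nu([0,\zeta])\le\frac{\sum_j\mu_j\min(\ell_j,|w|)-|w|\gamma'}{1-\sqrt{\gamma'}},
\end{equation}
because the numerator is at most $m/n+|w|(\gamma-\gamma')$.

Rescale $\Sigma$ so that $w=e^{i\phi}$ with $0<\phi<\pi$. For real $x$ let $\alpha(x)=\pi-\arg(w-x)$, so that $x=\cos\phi+\sin\phi\cot\alpha(x)$. The triangle with vertices $0,\ell_j,w$ has the angles $\phi$, $\alpha(\ell_j)$ and $\theta_j=\pi-\phi-\alpha(\ell_j)$. By the law of sines,
\[
\omega_j:=\frac{\mu_j\ell_j^2}{|\ell_j-w|^2}=\mu_j\frac{\sin^2\theta_j}{\sin^2\phi},\qquad\frac1{\ell_j}=\cos\phi+\sin\phi\cot\theta_j.
\]
The imaginary parts of $wk(w)=w-\zeta$ and $k(w)=1-\zeta\bar w$ give
\begin{equation}\label{EqWeights}
\sum_j\omega_j=1,\qquad\sum_j\omega_j/\ell_j=\zeta.
\end{equation}
The form $dz/w$ has the primitive $\log w+\sum_j\mu_j\log(1-\ell_j/w)-k(w)$, which is real for large real $z$. Stieltjes inversion and \eqref{EqWeights} thus give
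\begin{equation}\label{EqGamma}
\pi\gamma'=\phi+\sum_j\mu_j\theta_j-\zeta\sin\phi=\sin^2\phi\sum_j\omega_j\big(g(\phi)+g(\theta_j)\big).
\end{equation}

\emph{Step 2: A flow of roots.} For $0\le\tau\le1$ write
\[
1-\tau k(x)=\prod_j\frac{x-x_j(\tau)}{x-\ell_j}.
\]
The $x_j(\tau)$ are real, distinct and smooth, with negative derivatives, $x_j(0)=\ell_j$ and $x_j'(0)=-\mu_j\ell_j$. The form $w\,dz/z$ has the primitive $w+\sum_j[x_j(1)\log(x_j(1)-w)-\ell_j\log(\ell_j-w)]$, which is real for large negative $z$. Hence
\begin{equation}\label{EqNu}
\pi\nu([0,\zeta])=\sin\phi+\sum_j\big[\ell_j\alpha(\ell_j)-x_j(1)\alpha(x_j(1))\big].
\end{equation}

Put $\alpha_j=\alpha(x_j(\tau))$, and take as a new time variable
\[
\beta=\sum_j(\alpha_j-\alpha(\ell_j))=-\arg(1-\tau k(w)),
\]
which increases from $0$ to $\phi$. The velocities $q_j=d\alpha_j/d\beta$ are positive and sum to one. Since $\alpha'(x)=-\sin\phi/|x-w|^2$, we have $q_j(0)=\omega_j/(\zeta\ell_j)$. Write $\langle h\rangle=\sum_jq_jh(\alpha_j)$ for a function $h$ on $(0,\pi)$. As $x\alpha=\alpha\cos\phi+\alpha\cot\alpha\sin\phi$ and $\int_0^\phi g=1-\phi\cot\phi$, identity \eqref{EqNu} becomes
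\[
\pi\nu([0,\zeta])=\sin\phi\int_0^\phi\Gamma(\beta)\,d\beta,\qquad\Gamma(\beta)=g(\phi-\beta)+\langle g\rangle.
\]

Consider $p_\beta(\alpha)=\prod_j\sin(\alpha-\alpha_j(\beta))$. Since $\prod_j(x-x_j(\tau))$ is affine in $\tau$, the function $p_\beta$ is a real linear combination of $p_0$ and $p_\phi$. Its coefficient of $e^{iJ\alpha}$ is a fixed nonzero multiple of $e^{-i\beta}$, which forces $\sin\phi\,p_\beta=\sin(\phi-\beta)p_0+\sin\beta\,p_\phi$. Thus $\partial_\beta^2p_\beta=-p_\beta$. At $\alpha=\alpha_j$ this reads
\[
q_j'=2q_j\sum_{l\ne j}q_l\cot(\alpha_j-\alpha_l),
\]
a trigonometric form of Calogero's goldfish equation \cite{Ca}. It follows that
\[
\langle h\rangle'=\sum_{j,l}q_jq_l\big(h(\alpha_j)-h(\alpha_l)\big)\cot(\alpha_j-\alpha_l),
\]
where the diagonal terms are $q_j^2h'(\alpha_j)$. Lemma \ref{LemTrig} now gives
\[
\langle T\rangle'\le\tfrac12(1+\langle T\rangle^2),\qquad\Gamma'\le\langle T\rangle\langle g\rangle\le\langle T\rangle\Gamma.
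\]

Let $\Psi(\beta)=\cot((\phi-\beta)/2)-\langle T\rangle$. This is positive on $[0,\phi)$, because $\alpha_j\le\alpha(\ell_j)+\beta<\pi-\phi+\beta$. Moreover $\Psi'\ge\Psi(\Psi/2+\langle T\rangle)$, so $(\Gamma/\Psi)'\le-\Gamma/2$. Integrating, we get $\int_0^\phi\Gamma\le2\Gamma(0)/\Psi(0)$, that is,
\[
\nu([0,\zeta])\le\frac{I_1}{I_2},\qquad I_1=\frac{\zeta\sin^2\phi}{\pi}\,\Gamma(0),\qquad I_2=\frac{\zeta\sin\phi}{2}\,\Psi(0).
\]

\emph{Step 3: The denominator.} Inserting $q_j(0)$ and using the half-angle formulas, we find
\[
I_2=\sum_j\omega_j\frac{\sin\phi}{2\ell_j}\Big(\cot\frac\phi2-\cot\frac{\phi+\theta_j}{2}\Big)=1-\sum_j\omega_j\frac{\sin\phi}{2}(T_\phi+T_{\theta_j}).
\]
By Jensen's inequality, \eqref{EqT3} and \eqref{EqGamma}, the square of the last sum is at most $\gamma'$. Hence $I_2\ge1-\sqrt{\gamma'}$.

\emph{Step 4: The numerator.} Put $u=\cos\phi$ and $v=\sin\phi$. We have $\zeta v^2q_j(0)=\mu_j\ell_j\sin^2\alpha(\ell_j)$ and
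\[
\sum_j\mu_j\ell_j\sin\alpha(\ell_j)\cos\alpha(\ell_j)=v\operatorname{Re}k(w)=v(1-\zeta u).
\]
This gives $\pi I_1=\zeta\phi-v+\sum_j\mu_j\ell_j\alpha(\ell_j)$. Adding \eqref{EqGamma} and using \eqref{EqWeights}, we get $\pi(I_1+\gamma')=\sum_j\mu_j\Lambda(\ell_j)$, where
\[
\Lambda(x)=\pi-\phi+(x-1)\alpha(x)+(\phi-v)\frac{x(1+x)}{|x-w|^2}.
\]
This function satisfies $\Lambda(0)=0$, $\Lambda'(0)=\pi$ and $\Lambda(\infty)=\pi$. Differentiating twice,
\[
\Lambda''(x)=-\frac{2(1+x)}{|x-w|^6}\Big[\big(v(2+u)-\phi(1+2u)\big)(1-x)^2+2(1-u)(\phi-uv)x\Big].
\]
The coefficient of $(1-x)^2$ is nonnegative, since it vanishes at $\phi=0$ and its derivative in $\phi$ is $2v(\phi-v)\ge0$. So $\Lambda$ is concave on $[0,\infty)$, and hence $\Lambda(x)\le\pi\min(x,1)$. We conclude that $I_1\le\sum_j\mu_j\min(\ell_j,1)-\gamma'$, which completes the proof of \eqref{EqGoal}.
\end{proof}

The last lemma compares a given sample with the $N$-fold model. The idea of interpolating between independent diagonal blocks and a full random matrix is taken from Bandeira, Boedihardjo and van Handel \cite{BBH}. Here we need an error proportional to $m$, which may be the size of a single eigenvalue. We obtain it from a smoothing of $D(s)$ that bounds its own derivatives.

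\begin{lemma}\label{LemComp}
Grant Assumption \ref{AssSG}. Suppose that $p<\infty$, $d\ge d_0$, $\lambda_1\le M$, $1/4\le\lambda_*\le1$ and $|\eta_j|\le3M$ for all $j$. For $0\le s\le M^{-3}$ there is a number $\Delta(s)$ such that each of the variables $D(s)$ and $D^{[N]}(s)/N$, $N=2,4,8,\dots$, is within $CM^{-4}m\sqrt\gamma$ of $\Delta(s)$ with probability at least $1-Ce^{-M}$.
\end{lemma}

\begin{proof}
We have $1/8\le m\le n$, $M^2\le d$ and $de^{-M}\le m$. With $M$ kept fixed, these relations and the hypotheses also hold in every $N$-fold model. Steps 1--4 therefore apply to all these models, with the same value of
\[
\rho=M^{-5}\sqrt{(d+m)/n}.
\]

\emph{Step 1: Smoothing.} Fix a smooth convex function $\psi_0$ with $\psi_0(x)=-x$ for $x\le-2$ and $\psi_0(x)=e^{-x}$ for $x\ge1$. For $\mu\in\R$ let $\psi(x)=\rho\psi_0((x-\mu)/\rho)$ and $f=-\psi'$. Then $\psi(x)\ge(\mu-x)_+$, the function $f$ is nonincreasing with values in $(0,1]$, and
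\begin{equation}\label{Eqf}
\rho f\le C\psi,\qquad\rho|f'|+\rho^2|f''|\le Cf.
\end{equation}
Let $H=A^*A-s\Sigma$ have the eigenvalues $h_1\ge h_2\ge\dots$, and set
\[
G=G_\mu(A)=m\rho+\tr\psi(H)+\tr((H-\mu)P_{>d}).
\]
This is convex in $\mu$, and
\[
G_\mu-m\rho-D(s)=\sum_{j\le d}\psi(h_j)+\sum_{k>d}\big(\psi(h_k)+h_k-\mu\big)\ge0.
\]

On the event of Lemma \ref{LemRough} there is an $h\in[h_{d+1},h_d]$ with $c\le h\le C$. For $\mu=h+2\rho$, the first sum is at most $2d\rho$ and the second vanishes. For $\mu=h-M\rho$, the first sum is at most $d\rho e^{-M}\le m\rho$. The second then has at most $Cm$ nonzero terms by \eqref{EqRough1}, each at most $2M\rho$. Since $\rho\min(d,m)\le2M^{-5}m\sqrt\gamma$, there is a fixed interval $\mathcal I=[c,C]$ such that, on this event,
\begin{equation}\label{EqSmooth}
0\le\min_{\mu\in\mathcal I}G_\mu-m\rho-D(s)\le CM^{-4}m\sqrt\gamma.
\end{equation}

\emph{Step 2: Derivatives.} Fix $\mu\in\mathcal I$, put $v_j=\lambda_j/n$, and regard $G$ as a function on the box $\mathcal B=\{A:|A_{ij}|\le6M\sqrt{v_j}\}$. We write $\lesssim$ for an inequality up to a factor $(M+\|A\|_\infty)^K$, where $K$ is an absolute constant that does not depend on $a$. For nonrandom quantities the factor is $M^K$. On $\mathcal B$, the rows $a_i$ of $A$ satisfy $\|a_i\|\lesssim\rho$. Also $\tr\Sigma\lesssim n\rho^2$ and $n^{-1/2}\lesssim\rho\le1$.

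The factors $\|A\|_\infty$ are harmless when we take moments. If $A\in\mathcal B$ has independent centered entries, then $\|A\|_\infty\le M^2$ outside an event of probability $e^{-n}$, by Bernstein's inequality and a net argument. On all of $\mathcal B$, the quantities $\|A\|_\infty$, $G$ and $1/G$ are bounded by a fixed power of $n$; for $G$, use $\psi(x)+x-\mu\le x_+$. The exceptional event is therefore negligible in $L^q$ for $q\le M\le\sqrt n$.

Since $\psi(x)+x-\mu\ge0$, we have $G\ge m\rho+\tr(\PV\psi(H))$, and so $m+\tr(\PV f(H))\le CG/\rho$. Split $A=A\PV+AP_{>d}$ and note that $\|AP_{>d}\|_2^2\lesssim m$. With $\nabla G=2A(P_{>d}-f(H))$, we obtain
\begin{equation}\label{EqSelf}
\tr\big((\Sigma+A^*A)f(H)\big)\lesssim G/\rho,\qquad\|\nabla G\|_2^2\lesssim G/\rho.
\end{equation}

For symmetric $B$ let $\|B\|_f^2=\tr(f(H)B^2)$. In an eigenbasis of $H$, the second and third derivatives of $\tr\psi(H)$ are
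\[
-\sum_{k,l}f[h_k,h_l]B_{kl}B'_{kl}\qquad\text{and}\qquad-2\sum_{k,l,r}f[h_k,h_l,h_r]B_{kl}B_{lr}B_{rk},
\]
where the brackets denote divided differences. By \eqref{Eqf}, these differences are bounded by $C\rho^{-1}$ and $C\rho^{-2}$, respectively, times the value of $f$ at the smallest argument. By the Cauchy--Schwarz inequality, the two sums are at most
\begin{equation}\label{EqDD}
C\rho^{-1}\|B\|_f\|B'\|_f\qquad\text{and}\qquad C\rho^{-2}\|B\|_2\|B\|_f^2
\end{equation}
in absolute value. Let $\partial_{ij}=\partial/\partial A_{ij}$, so that $\partial_{ij}H=a_i\otimes u_j+u_j\otimes a_i$ and $\partial_{ij}^2H=2P_j$. Define
\[
b_{ij}=\langle a_i,f(H)a_i\rangle+\rho^2\langle u_j,f(H)u_j\rangle+1/n.
\]
Then $\|\partial_{ij}H\|_f^2+\rho^2\|\partial_{ij}^2H\|_f^2\lesssim b_{ij}\lesssim\rho^2$. The chain rule, \eqref{EqDD} and \eqref{EqSelf} give
\begin{equation}\label{EqDer}
|\partial_{ij}^2G|\lesssim\1_{\{j>d\}}+\frac{b_{ij}}{\rho^2}\lesssim1,\qquad|\partial_{ij}^3G|\lesssim\frac{b_{ij}}{\rho^2},\qquad\sum_{i,j}v_jb_{ij}\lesssim\rho G.
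\end{equation}

Write $\sup_{ij}$ for the supremum over all $A'\in\mathcal B$ that differ from $A$ only in the entry $(i,j)$. Such a change moves $a_i$ by $\lesssim n^{-1/2}$ and $H$ by $\lesssim\rho n^{-1/2}$ in Hilbert--Schmidt norm. The function $\sqrt f$ is $C/\rho$-Lipschitz, and it keeps this constant as a matrix function in that norm. Hence $\sqrt f(H)$ moves by $\lesssim n^{-1/2}$, and $\sup_{ij}b_{ij}(A')\lesssim b_{ij}(A)$. So the first two bounds in \eqref{EqDer} remain true with $\sup_{ij}$ on the left.

\emph{Step 3: Concentration.} Let $A\in\mathcal B$ have independent centered entries. For a function $Y$ on $\mathcal B$ put $V(Y)=\sum_{i,j}\sup_{ij}|Y(A')-Y(A)|^2$. By \cite[Theorem 2]{BBLM},
\begin{equation}\label{EqES}
\|Y-\E Y\|_{L^q}^2\le Cq\,\|V(Y)\|_{L^{q/2}},\qquad q\ge2.
\end{equation}
Taylor's formula gives
\begin{equation}\label{EqV}
V(Y)\lesssim\frac1n\|\nabla Y\|_2^2+\frac1n\sum_{i,j}v_j\sup\nolimits_{ij}|\partial_{ij}^2Y|^2.
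\end{equation}
Thus $V(G)\lesssim G/(n\rho)$, and $x=\|G-\E G\|_{L^M}$ satisfies $x^2\lesssim(\E G+x)/(n\rho)$. Since $\E G\ge\rho/8$, Markov's inequality shows that, with probability at least $1-e^{-M}$,
\begin{equation}\label{EqConc}
|G_\mu-\E G_\mu|\le\varepsilon\,\E G_\mu,\qquad\varepsilon=M^K(d+m)^{-1/2}.
\end{equation}
The choice of $a$ in Step 5 ensures $\varepsilon\le1/3$.

Let $\mu_0$ minimize $\E G_\mu$ over $\mathcal I$, with minimum $G_*$. Let $[\mu_-,\mu_+]$ be the subinterval of $\mathcal I$ on which $\E G_\mu\le(1+3\varepsilon)G_*$, and let $\mu_1$ be its midpoint. Suppose that \eqref{EqConc} holds at these four points. If $\mu_\pm$ is not the corresponding endpoint of $\mathcal I$, then $G_{\mu_\pm}\ge(1-\varepsilon)(1+3\varepsilon)G_*\ge G_{\mu_0}$. By convexity, $G_\mu\ge G_{\mu_0}$ outside the subinterval. Inside it, convexity gives $G_\mu\ge2G_{\mu_1}-\max(G_{\mu_-},G_{\mu_+})\ge(1-7\varepsilon)G_*$. Therefore, with probability at least $1-4e^{-M}$,
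\begin{equation}\label{EqMin}
\Big|\min_{\mu\in\mathcal I}G_\mu-G_*\Big|\le7\varepsilon G_*.
\end{equation}

\emph{Step 4: Doubling.} In this step $n,d,m$ and $\Sigma$ refer to the $2N$-fold model. Let $A^1$ be its data matrix. Let $A^0$ be independent of $A^1$ and block diagonal, with two independent copies of the data matrix of the $N$-fold model as blocks; for $N=1$ we use the given model instead. Label the two row blocks by $\sigma_i=\pm1$ and the two column blocks by $\sigma_j'=\pm1$. Then $A^0_{ij}$ has variance $(1+\sigma_i\sigma_j')v_j$ and $A^1_{ij}$ has variance $v_j$.

Put $A=\sqrt\tau A^0+\sqrt{1-\tau}A^1\in\mathcal B$. Expanding $\partial_{ij}G$ in the entry $(i,j)$ and using \eqref{EqDer}, we get for $0<\tau<1$
\[
\Big|\frac{d}{d\tau}\E G-\frac12\sum_{i,j}\sigma_i\sigma_j'v_j\E\,\partial_{ij}^2G\Big|\lesssim\sum_{i,j}v_j^{3/2}\,\E\sup\nolimits_{ij}|\partial_{ij}^3G|\lesssim\frac{\E G}{\rho\sqrt n}.
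\]
The terms of $\partial_{ij}^2G$ that come from $\partial_{ij}^2H$ do not depend on $i$, and they cancel because $\sum_i\sigma_i=0$. Let $S=\sum_i\sigma_ia_i\otimes a_i$ and $S'=\sum_j\sigma_j'\lambda_jP_j$. In an eigenbasis of $H$, what remains is
\[
\frac12\sum_{i,j}\sigma_i\sigma_j'v_j\partial_{ij}^2G=-\frac1n\sum_{k,l}f[h_k,h_l]S_{kl}S'_{kl}-\frac1n\sum_{k,l}f[h_k,h_l]S_{kk}S'_{ll}.
\]
Since $S^2\le\|A\|_\infty^2A^*A$ and $S'^2\le M\Sigma$, the first term is $\lesssim G/(n\rho^2)$ in absolute value, by \eqref{EqDD} and \eqref{EqSelf}.

For the second term write $f'(x)=\int e^{\mathrm i\xi x}\chi(\xi)\,d\xi$. As $\psi_0''$ is a Schwartz function, $\int|\chi(\xi)|(1+\rho|\xi|)^4d\xi\le C/\rho$. Moreover,
\begin{equation}\label{EqFourier}
\sum_{k,l}f[h_k,h_l]S_{kk}S'_{ll}=\int_0^1\!\!\int\chi(\xi)\tr\big(Se^{\mathrm iy\xi H}\big)\tr\big(S'e^{\mathrm i(1-y)\xi H}\big)\,d\xi\,dy.
\end{equation}
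Let $Y$ be either $\tr(Se^{\mathrm i\xi H})$ or $\tr(S'e^{\mathrm i\xi H})$. Exchanging the two row blocks and the two column blocks preserves the law of $A$ and changes the sign of $Y$. Hence $\E Y=0$. The matrices $A,S,S'$ have operator norms $\lesssim1$ and Hilbert--Schmidt norms $\lesssim\rho\sqrt n$, so Duhamel's formula yields
\[
\|\nabla Y\|_2\lesssim\rho\sqrt n\,(1+|\xi|),\qquad\sup\nolimits_{ij}|\partial_{ij}^2Y|\lesssim1+|\xi|+\rho^2\xi^2.
\]
By \eqref{EqES}, \eqref{EqV} and $\sum_{i,j}v_j\lesssim n\rho^2$, we get $\E|Y|^2\lesssim(1+\rho|\xi|)^4$. The expectation of \eqref{EqFourier} is therefore $\lesssim1/\rho\lesssim\E G/\rho^2$ in absolute value. Altogether, after enlarging $K$,
\begin{equation}\label{EqInterp}
\Big|\frac{d}{d\tau}\log\E G\Big|\le M^K(d+m)^{-1/2}.
\end{equation}

\emph{Step 5: Conclusion.} We return to the original $n,d,m$. Let $K$ be valid in both \eqref{EqConc} and \eqref{EqInterp}, and fix $a=1/(2K+8)$. Put $\Delta_N=N^{-1}\min_{\mu\in\mathcal I}\E G_\mu^{[N]}$, where $N=1$ stands for the given model. The function $G$ is additive over diagonal blocks. So \eqref{EqInterp} gives $|\log(\Delta_{2N}/\Delta_N)|\le\varepsilon/\sqrt{2N}$, and hence $|\Delta_N-\Delta_1|\le C\varepsilon\Delta_1$ for all dyadic $N$.

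The bounds \eqref{EqRough2} with $t=M$, \eqref{EqSmooth} and \eqref{EqMin} hold together with positive probability. They show that $\Delta_1\le Cm\sqrt{(d+m)/n}$, so that
\[
\varepsilon\Delta_1\le CM^Km/\sqrt n=CM^{-4}m\sqrt\gamma.
\]
Applying \eqref{EqSmooth} and \eqref{EqMin} in each model proves the lemma with $\Delta(s)=\Delta_1-m\rho$.
\end{proof}

\begin{proof}[End of proof of Theorem \ref{ThmTech}]
Let $s=M^{-3}$ and $r=M^{-2}$. By \eqref{EqSlope}, it suffices to show that, with probability at least $1-Ce^{-M}$,
\begin{equation}\label{EqFinal}
\frac{D(s)-D(0)}{s}\le\Big(\frac{\sqrt\gamma}{1-\sqrt\gamma}+\frac{C\sqrt\gamma}{M}\Big)m.
\end{equation}

Assume first that the hypotheses of Lemma \ref{LemComp} hold. Lemma \ref{LemLimit} applies to each $\Sigma_x$, and $\Ex_x^{[N]}/N\le\tr\Sigma$. By Fubini's theorem and dominated convergence,
\[
\frac1{rN}\int_0^r\Ex_x^{[N]}\,dx\le\frac{\sqrt\gamma}{1-\sqrt\gamma}\,m+o_{\mathbb P}(1),\qquad N\to\infty.
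\]
On the event \eqref{EqRough1}, inequality \eqref{EqDamp2} applies in the $N$-fold model, with $1+r\lambda_1\le1+1/M$. Hence, for large $N$, the function $D^{[N]}/N$ satisfies \eqref{EqFinal} with probability at least $1/2$. Lemma \ref{LemComp} transfers this bound first to the deterministic function $\Delta$ and then to $D$. Each transfer costs $CM^{-4}m\sqrt\gamma/s=Cm\sqrt\gamma/M$.

In general, replace $\eta_j$ by the standardized version $\tilde\eta_j$ of $\eta_j\1_{\{|\eta_j|\le M\}}$. This preserves $\Sigma$, and Assumption \ref{AssSG} holds with $CL$ in place of $L$. Moreover, $|\tilde\eta_j|\le3M$ and $\E(\eta_j-\tilde\eta_j)^4\le Ce^{-cM^2}$. The new sample covariance $\tilde\Sigma$ differs from $\hat\Sigma$ by an average of independent centered operators, so
\[
\E\|\hat\Sigma-\tilde\Sigma\|_2^2\le Ce^{-cM^2}(\tr\Sigma)^2/n\le Ce^{-cM^2}(Mdm)^2/n.
\]
The replacement changes $D(0)$ and $D(s)$ by at most $\sqrt{2d}\,\|\hat\Sigma-\tilde\Sigma\|_2$. By Markov's inequality and $d=M^{1/a}$, this is at most $m/\sqrt n\le M^{-4}m\sqrt\gamma$ with probability at least $1-e^{-M}$.

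Finally, if $\dim\mathcal H=\infty$, apply the finite-dimensional case to the first $p$ coordinates, for which $\lambda_*\ge1/4$ once $p$ is large. The corresponding values of $D(0)$ and $D(s)$ converge as $p\to\infty$, and the constants do not depend on $p$. This proves \eqref{EqFinal}.
\end{proof}

\section{Proofs of Theorem \ref{ThmLB} and the corollaries}

\begin{proof}[Proof of Theorem \ref{ThmLB}]
We use the second moment method for spiked models; cf.\ \cite{PWBM}. Let $h=\sqrt{(d-d^{2/3})/n}$, and let $X\sim N(0,I-h\,u\otimes u)$ for a unit vector $u$. Writing $\tilde P=I-v\otimes v$, we have
\begin{equation}\label{EqRatio}
\frac{R(\tilde P)}{m}=\frac{1-h\langle u,v\rangle^2}{1-h}.
\end{equation}
Let $\E_0$ denote expectation under a standard Gaussian sample, and let $Z_u$ be the likelihood ratio of our sample with respect to it. A Gaussian integral gives $\E_0Z_uZ_{u'}=(1-h^2b)^{-n/2}$, where $b=\langle u,u'\rangle^2$.

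Take $u,u'$ independent and uniform on the sphere, so that $b$ has the Beta$(1/2,d/2)$ law. By the Cauchy--Schwarz inequality and $1-h^2b\ge(1-b)^{h^2}$,
\begin{align*}
\big(\E_u\E_0Z_u\langle u,v\rangle^2\big)^2&\le\E_0\big\|\E_u[Z_u\,u\otimes u]\big\|_2^2=\E\big[b(1-h^2b)^{-n/2}\big]\\
&\le\frac{\mathrm B(3/2,d^{2/3}/2)}{\mathrm B(1/2,d/2)}\le Cd^{-1/2}.
\end{align*}
So there is a $u$ under which $\langle u,v\rangle^2$ has mean at most $Cd^{-1/4}$. For this $u$, we have $\langle u,v\rangle^2\le d^{-1/8}$ with probability at least $1-Cd^{-1/8}$. The claim follows from \eqref{EqRatio} and $0\le\sqrt\gamma-h\le d^{-1/3}\sqrt\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorSC}]
Apply Theorem \ref{Thm} with $t=d^{a/2}$, and Theorem \ref{ThmLB}. The limiting factor $1/(1-\tau^{-1/2})$ is strictly decreasing in $\tau$ and equals $1+\epsilon$ at $\tau=(1+1/\epsilon)^2$.
\end{proof}

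\begin{proof}[Proof of Corollary \ref{CorGap}]
If $d'>c_1n$, the bound $R(\PVH)\le Cm$ from Theorem \ref{Thm} suffices. Otherwise we lower $d'$, as is done for polynomial decay in \cite{MW}. Let $d''$ be the number of indices $j\le d'$ with $\lambda_j\ge m/(c_1n)$. Then
\[
\sum_{k>d''}\lambda_k\le\Big(1+\frac{d'}{c_1n}\Big)\sum_{k>d'}\lambda_k.
\]
If $d''\ge1$, then $d''$ satisfies \eqref{EqMWCond}, and we apply \eqref{EqMW} with $d''$ in place of $d'$. If $d''=0$, we use $R(\PVH)\le\tr\Sigma$.
\end{proof}

\end{document}
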